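\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\E{\mathrm{E}}
\def\Hcal{\mathcal{H}}\def\Kcal{\mathcal{K}}\def\Ncal{\mathcal{N}}
\def\Rcal{\mathcal{R}}\def\Ucal{\mathcal{U}}\def\Wcal{\mathcal{W}}
\def\eps{\varepsilon}

\title{\bf A short proof of posterior contraction for covariate-based intensity estimation with Gaussian and Besov-Laplace priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolmeta and Giordano obtained posterior contraction rates for the intensity of a covariate-driven Poisson process on a growing window, under rescaled Gaussian and Besov-Laplace priors. We give a short proof of these rates, with an exponential bound on the expected posterior mass. One Poisson identity and H\"older's inequality replace the tests, the Kullback-Leibler estimates and the preliminary contraction in a random metric. One computation with wavelet coefficients then handles both priors, without isoperimetric inequalities or entropy theorems. We recover the Besov-Laplace theorem in full. We recover the Gaussian theorem under the Sobolev hypothesis used in its original proof. This hypothesis follows from the stated H\"older assumption except at a non-integer endpoint, where we show that the stated result is false.
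\end{abstract}

\tableofcontents

\section{Introduction}

Point patterns are often recorded together with maps of explanatory variables, and one wants to learn how these variables govern the density of the points. In the model studied here, a random field $Z$ is observed on a window, along with a point process that, given $Z$, is Poisson with intensity $\rho\circ Z$. The unknown is the function $\rho$, and information accumulates as the window grows.

Guan \cite{G08} proved consistency of kernel estimators in this regime. The first posterior contraction rates are due to Giordano, Kirichenko and Rousseau \cite{GKR}, who built on the tests of \cite{DRRS}. Dolmeta and Giordano treated rescaled Gaussian priors with Gaussian covariates in \cite{DG25}. In \cite{DG26} they allowed general ergodic covariates and any smooth, strictly increasing link, and obtained the rate $n^{-\alpha/(2\alpha+d)}$ for both Gaussian and Besov-Laplace priors. These are their Theorems 3.4 and 3.5, which they deduce from an abstract result, their Theorem B.1.

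The argument in \cite{DG26} is the only one we know at that level of generality. It follows the testing approach \cite[Chapter 8]{GvdV}. Kullback-Leibler estimates and local tests from \cite{GKR} first give contraction in a covariate-dependent distance, and a second stage transfers this to the $L^1$-distance. The sieves are imported from \cite{GR22} and \cite{G23}, where they come from Gaussian isoperimetry and from Talagrand's two-level concentration inequality. Entropy bounds for Besov balls and small ball theorems, including that of Li and Linde \cite{LL99}, are also needed.

Tests can be avoided in other models. Walker \cite{W04}, Walker, Lijoi and Pr\"unster \cite{WLP} and Xing \cite{Xa,Xb} do so by summing fractional moments over small Hellinger cells. The Wasserstein method of Dolera, Favaro and Giordano \cite{DFG} applies to independent copies of a Poisson process without covariates, with a Gaussian series prior and the exponential link.

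\subsection{Main contributions}

We simplify both the abstract and the prior-specific parts of the proof in \cite{DG26}.

For the abstract part, let $\Lambda_\rho$ be the likelihood ratio of $\rho$ to the truth. For any auxiliary intensity $\sigma$, the posterior mass of a set $A$ under a prior $\Pi_n$ equals
$$
\Lambda_\sigma\ \cdot\ \Big(\int\Lambda_\rho\,d\Pi_n(\rho)\Big)^{-1}\ \cdot\ \int_A\frac{\Lambda_\rho}{\Lambda_\sigma}\,d\Pi_n(\rho).
$$
A single exact formula controls the means of all three factors. When $A$ is a small cell far from the truth, we let $\sigma$ be the truth tilted slightly towards $A$. The last factor then has exponentially small mean, and H\"older's inequality finishes the proof. The cells are deterministic, and the ergodicity of the covariates is used only once.

For the priors, we use the fact that in $L^1$ it is enough to truncate the wavelet series, even for Laplace coefficients. The sieve then comes from a Chernoff bound for independent variables, and its covering number comes from the small ball estimate that is needed anyway. Besides basic properties of wavelets, we quote only the classical theorems of Anderson, Fernique and Cameron-Martin, and these only in the Gaussian case. No result of \cite{DG25,DG26,G23,GKR,GR22} is used.

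Several ingredients have precedents. Taking roots of the posterior masses of cells belongs to the line of work \cite{W04,WLP,Xa,Xb}, and Xing also controls the normalising constant by a negative moment. Our tilt uses the sign of a difference of two intensities, as do the tests in \cite{GKR} and, for densities, the estimators of Yatracos \cite{Y85}. Sieves based on linear approximation appear in \cite{GN11}. Bounding small ball probabilities by boxes of coefficients is a standard device \cite{S96,ADH}, and deducing covering numbers from shifted small balls is due to Kuelbs and Li \cite{KL93}. What we add is the factorisation above in the Cox model, and the joint elementary treatment of the two priors.

Section \ref{Sec:Model} describes the model, Section \ref{Sec:Main} states the results and Section \ref{Sec:Disc} comments on their scope. The quoted facts are listed in Appendix \ref{App:Back}, and the whole proof of the rates is in Appendix \ref{App:Proofs}. Appendix \ref{App:Counter}, which that proof does not use, shows that two hypotheses left implicit in \cite{DG26} cannot be omitted.

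\section{The covariate-driven model and the posterior distribution}\label{Sec:Model}

Let $Z=(Z(x),\ x\in\R^D)$ be a jointly measurable random field with values in $[0,1]^d$. Write $Z^{(n)}$ for its restriction to the cube $\Wcal_n=[-n^{1/D}/2,n^{1/D}/2]^D$, which has volume $n$, and set
$$
\mu_n(f):=\frac1n\int_{\Wcal_n}f(Z(x))\,dx .
$$
Let $\Rcal$ be the set of bounded non-negative Borel functions on $[0,1]^d$. Under the parameter $\rho\in\Rcal$, and given $Z$, the pattern $N^{(n)}=\{X_1,\dots,X_{K^{(n)}}\}$ is a Poisson process on $\Wcal_n$ with intensity $\rho\circ Z$. The data are $(N^{(n)},Z^{(n)})$, and the likelihood is
$$
L^{(n)}(\rho)=e^{-n\mu_n(\rho-1)}\prod_{k\le K^{(n)}}\rho(Z(X_k)).
$$
A prior $\Pi_n$ on $\Rcal$ gives the posterior
$$
\Pi_n^*(A):=\Pi_n(A\,|\,N^{(n)},Z^{(n)})=\frac{\int_AL^{(n)}(\rho)\,d\Pi_n(\rho)}{\int L^{(n)}(\rho)\,d\Pi_n(\rho)} .
$$
We write $\E_0$ for the expectation over points and covariates when the true parameter is $\rho_0$.

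\section{Main results}\label{Sec:Main}

\subsection{Notation and function spaces}

All function spaces are over $[0,1]^d$. We write $C^\beta$ for the H\"older spaces, $W^{1,\infty}$ for the Lipschitz functions, and $\|\cdot\|_\infty=\|\cdot\|_{C^0}$ for the supremum norm. The symbols $\lesssim$ and $\simeq$ hide positive constants that do not depend on $n$.

Let $(\psi_\ell,\ \ell\in\N)$ be an orthonormal basis of $L^2$ made of boundary-corrected Daubechies wavelets, listed by increasing resolution and smoother than every index used below. With $f_\ell:=\langle f,\psi_\ell\rangle_{L^2}$, the Besov space $B^\alpha_p$ is defined by the norm
$$
\|f\|^p_{B^\alpha_p}:=\sum_{\ell\ge1}\ell^{p(\alpha/d+1/2)-1}|f_\ell|^p,
$$
and $H^\alpha:=B^\alpha_2$. A \emph{link} is a continuously differentiable, strictly increasing function $\eta:\R\to[0,\infty)$. Every link is strictly positive.

\subsection{Assumptions on the covariates}

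The following is Condition 3.1 of \cite{DG26}.

\begin{condition}\label{Cond:Z}
The field $Z$ is stationary, and the law $\nu_Z$ of $Z(x)$ has a Lebesgue density bounded by some $\bar\nu<\infty$. For each $K_1>0$ there is $K_2>0$ such that
\begin{equation}\label{Eq:Conc}
P\big(|\mu_n(f)-\nu_Z(f)|>t\big)\le e^{-K_2nt^2}
\end{equation}
whenever $\|f\|_{W^{1,\infty}}\le K_1$, $t>0$ and $n\in\N$.
\end{condition}

\subsection{Contraction rates for Gaussian priors}

\begin{condition}\label{Cond:GP}
The random function $W$ is a centred Gaussian Borel element of $C^1$. For some $\alpha>d/2$, its reproducing kernel Hilbert space (RKHS) $\Hcal$ is $H^\alpha$, with an equivalent norm.
\end{condition}

\begin{theorem}\label{Theo:GP}
Assume Conditions \ref{Cond:Z} and \ref{Cond:GP}. Let $\eta$ be a link, let $\Pi_n$ be the law of $\eta\circ(n^{-d/(4\alpha+2d)}W)$, and let $\rho_0=\eta\circ w_0$ with $w_0\in H^\alpha$. Then for every $L>0$ there is $M>0$ such that, for all large $n$,
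\begin{equation}\label{Eq:Rate}
\E_0\,\Pi_n^*\Big(\rho:\|\rho-\rho_0\|_{L^1(\nu_Z)}>Mn^{-\frac{\alpha}{2\alpha+d}}\Big)\le\exp\Big(-Ln^{\frac{d}{2\alpha+d}}\Big).
\end{equation}
\end{theorem}

Theorem 3.4 of \cite{DG26} asserts that the left side of \eqref{Eq:Rate} tends to zero when $w_0\in C^\beta$, $\beta>\max(1,d/2)$ and $d/2<\alpha\le\beta$. Its proof uses $w_0\in H^\beta$, which is an explicit assumption in the earlier version \cite[Theorem 3]{DG25}. We have $C^\beta\subset H^\alpha$ if $\alpha<\beta$ or if $\alpha=\beta\in\N$; see Appendix \ref{App:Wav}. So Theorem \ref{Theo:GP} contains every case of that assertion except $\alpha=\beta\notin\N$ with $w_0\notin H^\beta$. In that remaining case the assertion is false in general.

\begin{proposition}\label{Prop:End}
Let $d=D=1$ and $\eta=\exp$, and let $\alpha>2$ be a non-integer. There are $Z$ and $W$ satisfying Conditions \ref{Cond:Z} and \ref{Cond:GP}, a function $w_0\in C^\alpha$ and a sequence $n_k\to\infty$ along which the left side of \eqref{Eq:Rate} tends to one for every $M>0$.
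\end{proposition}

\subsection{Contraction rates for Besov-Laplace priors}

Let $\zeta_1,\zeta_2,\dots$ be independent with density $e^{-|t|/2}/4$, and put
\begin{equation}\label{Eq:Lapl}
W:=\sum_{\ell\ge1}\ell^{-(\alpha/d-1/2)}\zeta_\ell\psi_\ell .
\end{equation}

\begin{theorem}\label{Theo:Lapl}
Assume Condition \ref{Cond:Z}, and take $W$ as in \eqref{Eq:Lapl} with $\alpha>1+d$. Let $\eta$ be a link, let $\Pi_n$ be the law of $\eta\circ(n^{-d/(2\alpha+d)}W)$, and let $\rho_0=\eta\circ w_0$ with $w_0\in B^\alpha_1$. Then for every $L>0$ there is $M>0$ such that \eqref{Eq:Rate} holds for all large $n$.
\end{theorem}

Since $B_1^\beta\subseteq B_1^\alpha$ for $\alpha\le\beta$, this contains Theorem 3.5 of \cite{DG26}.

\section{Discussion}\label{Sec:Disc}

The proof uses the covariates only through \eqref{Eq:Conc} and the bound $\bar\nu$. It therefore applies to any windows of volume $n$ and any field, stationary or not, for which these hold. The derivative of the link and the density of $\nu_Z$ may both vanish.

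As in \cite{DG26}, the rates are not adaptive. We still rely on the rescaling to confine the prior to a fixed $C^1$-ball, on which \eqref{Eq:Conc} is uniform. We also do not determine the exact rate in the situation of Proposition \ref{Prop:End}. The prior there is built for the purpose, and the proposition does not rule out the rate $n^{-\alpha/(2\alpha+d)}$ over $C^\alpha$ for particular priors such as Mat\'ern processes.

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Background material}\label{App:Back}

\subsection{Wavelets}\label{App:Wav}

We take the following properties from \cite[Section 4.3]{GN16}. First, $\|\psi_\ell\|_{L^1}\lesssim\ell^{-1/2}$ and $\|\psi_\ell\|_{C^k}\lesssim\ell^{k/d+1/2}$ for $k=0,1$. Second, the supports of the $\psi_\ell$ with $2^j\le\ell<2^{j+1}$ have overlap bounded uniformly in $j$. Using Parseval's identity for $p=2$ and the triangle inequality otherwise, we get
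\begin{align}
\|f\|_{L^1}^p&\lesssim\sum_{\ell\ge1}\ell^{p/2-1}|f_\ell|^p, &&p=1,2,\label{Eq:WavL1}\\
\|f\|_{C^k}&\lesssim\sum_{j\ge0}\ \max_{2^j\le\ell<2^{j+1}}\ell^{k/d+1/2}|f_\ell|, &&k=0,1.\label{Eq:WavC}
\end{align}
If the last sum is finite, the dyadic partial sums of $\sum_\ell f_\ell\psi_\ell$ converge in $C^k$.

Every $f\in C^\beta$ satisfies $|f_\ell|\lesssim\ell^{-\beta/d-1/2}$, and the converse holds for $\beta\notin\N$. Hence $C^\beta\subset H^\alpha$ for $\alpha<\beta$. For $\beta\in\N$, the space $H^\beta$ is the usual Sobolev space, which contains $C^\beta$.

\subsection{Gaussian measures}\label{App:Gauss}

Let $W$ be a centred Gaussian element of a separable Banach space, with RKHS $\Hcal$. Every continuous linear functional $T$ satisfies $\operatorname{Var}T(W)=\sup_{\|h\|_\Hcal\le1}T(h)^2$. We use three classical results; see \cite{A55} for the first and \cite[Sections 2.1 and 2.6]{GN16} for the others.

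\begin{itemize}
\item \emph{Anderson.} Let $X$ and $Y$ be centred Gaussian vectors in $\R^k$ with $\operatorname{Cov}Y-\operatorname{Cov}X$ positive semi-definite. Then $P(X\in\Kcal)\ge P(Y\in\Kcal)$ for every closed convex symmetric set $\Kcal$.
\item \emph{Fernique.} There are $c,C>0$ with $P(\|W\|>t)\le Ce^{-ct^2}$ for all $t>0$.
\item \emph{Cameron-Martin.} For $h\in\Hcal$ and every symmetric Borel set $\Kcal$,
\begin{equation}\label{Eq:Shift}
P(W-h\in\Kcal)\ge e^{-\|h\|_\Hcal^2/2}P(W\in\Kcal).
\end{equation}
If $\langle\cdot,h\rangle_\Hcal$ is the restriction of a continuous linear functional $T$, then for Borel $F\ge0$,
\begin{equation}\label{Eq:CM}
\E F(W)=\E\big[F(W-h)\,e^{T(W)-\|h\|_\Hcal^2/2}\big].
\end{equation}
\end{itemize}

\section{A general contraction theorem and proofs of Theorems \ref{Theo:GP} and \ref{Theo:Lapl}}\label{App:Proofs}

Let $\Ncal(r;A)$ be the least number of closed $L^1$-balls of radius $r$ that cover $A$.

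\begin{theorem}\label{Theo:Gen}
Assume Condition \ref{Cond:Z}. Let $\rho_0\in C^1$ have minimum $r_0>0$, and let $\Pi_n$ be Borel priors on $\Rcal\cap C^1$. Let $\eps=\eps_n\to0$ be positive, with $m:=n\eps^2\to\infty$. Suppose that, for some $L_1>0$ and all large $n$,
\begin{equation}\label{Eq:Mass}
\Pi_n(\rho:\|\rho-\rho_0\|_\infty\le L_1\eps)\ge e^{-L_1m}.
\end{equation}
Suppose also that for every $L_2>0$ there are $L_3>0$ and Borel sets $\Rcal_n\subseteq\{\rho\in\Rcal:\|\rho\|_{C^1}\le L_3\}$ such that, for all large $n$,
\begin{equation}\label{Eq:Sieve}
\Pi_n(\Rcal_n^c)\le e^{-L_2m},\qquad \Ncal(L_3\eps;\Rcal_n)\le e^{L_3m}.
\end{equation}
Then for every $L>0$ there is $M>0$ such that, for all large $n$,
$$
\E_0\,\Pi_n^*\big(\rho:\|\rho-\rho_0\|_{L^1(\nu_Z)}>M\eps\big)\le e^{-Lm}.
$$
\end{theorem}

This is Theorem B.1 of \cite{DG26} with an exponential bound and two corrections. The inequality inside the probability in \eqref{Eq:Mass} is misprinted there as $\ge$. The positivity of $\rho_0$ is not stated there; it is automatic in Theorems \ref{Theo:GP} and \ref{Theo:Lapl}, and cannot be dropped in general (Remark \ref{Rem:Pos}).

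The proof rests on one inequality, established in Lemma \ref{Lem:Key} below. For $\delta=L_1\eps$ and $n$ large, that lemma and \eqref{Eq:Mass} give
\begin{equation}\label{Eq:Key}
\big(\E_0\Pi_n^*(A)\big)^3\le e^{C_0m}\int_A\E_0\exp\Big\{n\mu_n\Big[\Big(1-\frac{\rho_0}{\sigma}\Big)(\sigma-\rho)\Big]\Big\}\,d\Pi_n(\rho),
\end{equation}
where $C_0:=L_1+2L_1^2/r_0$, the set $A$ is Borel, and $\sigma\in\Rcal$ is any function bounded away from zero.

\begin{proof}
Take $L_2:=C_0+3(L+1)$, with the corresponding $L_3$ and $\Rcal_n$. The choice $\sigma=\rho_0$ in \eqref{Eq:Key} gives $\E_0\Pi_n^*(\Rcal_n^c)\le e^{-(L+1)m}$.

Split $\{\rho\in\Rcal_n:\|\rho-\rho_0\|_{L^1(\nu_Z)}>M\eps\}$ into at most $e^{L_3m}$ non-empty Borel cells of $L^1$-diameter at most $2L_3\eps$. Fix a cell $A$ and a point $\rho_1\in A$. For $n$ so large that $\eps\le1/2$, put
$$
f:=\sgn(\rho_1-\rho_0),\qquad \sigma:=\frac{\rho_0}{1-\eps f}.
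$$
For $\rho\in A$, let $g:=|\rho_1-\rho_0|-|\rho-\rho_1|$. Since $f(\rho-\rho_0)\ge g$, we have pointwise
$$
\Big(1-\frac{\rho_0}{\sigma}\Big)(\sigma-\rho)=\eps^2f^2\sigma-\eps f(\rho-\rho_0)\le2\|\rho_0\|_\infty\eps^2-\eps g .
$$
The function $g$ is non-random and satisfies $\nu_Z(g)\ge(M-2\bar\nu L_3)\eps$. Its $W^{1,\infty}$-norm is bounded in terms of $L_3$ and $\rho_0$ alone, so \eqref{Eq:Conc} applies to $\Delta:=|\mu_n(g)-\nu_Z(g)|$ with a constant $K_2$ independent of $M$, $n$, $A$ and $\rho$. It says that $K_2n\Delta^2$ is stochastically smaller than a standard exponential variable. As $n\eps\Delta\le K_2n\Delta^2/2+m/(2K_2)$, it follows that $\E_0e^{n\eps\Delta}\le2e^{m/(2K_2)}$.

The integrand in \eqref{Eq:Key} is therefore at most $2e^{(C_1-M)m}$, where $C_1:=2\|\rho_0\|_\infty+2\bar\nu L_3+1/(2K_2)$. Choosing $M:=C_0+C_1+3(L_3+L+1)$ yields $\E_0\Pi_n^*(A)\le2e^{-(L_3+L+1)m}$. The sum over the cells and $\Rcal_n^c$ is at most $3e^{-(L+1)m}$, which is below $e^{-Lm}$ for large $n$.
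\end{proof}

\begin{lemma}\label{Lem:Key}
Let $\rho_0\in\Rcal$ satisfy $\rho_0\ge r_0>0$. Let $0<\delta\le r_0/2$, and suppose that $V_\delta:=\{\rho:\|\rho-\rho_0\|_\infty\le\delta\}$ has positive prior mass. Then for every Borel set $A$ and every $\sigma\in\Rcal$ bounded away from zero,
$$
\big(\E_0\Pi_n^*(A)\big)^3\le\frac{e^{2n\delta^2/r_0}}{\Pi_n(V_\delta)}\int_A\E_0\exp\Big\{n\mu_n\Big[\Big(1-\frac{\rho_0}{\sigma}\Big)(\sigma-\rho)\Big]\Big\}\,d\Pi_n(\rho).
$$
\end{lemma}

\begin{proof}
Let $\Lambda_\rho:=L^{(n)}(\rho)/L^{(n)}(\rho_0)$. Summing over the Poisson number of points gives $\E_0[\prod_kq(Z(X_k))\,|\,Z]=e^{n\mu_n[(q-1)\rho_0]}$ for $q\in\Rcal$. With $q=\rho/\sigma$, we obtain
\begin{equation}\label{Eq:Id}
\E_0\Big[\frac{\Lambda_\rho}{\Lambda_\sigma}\,\Big|\,Z\Big]=\exp\Big\{n\mu_n\Big[\Big(1-\frac{\rho_0}{\sigma}\Big)(\sigma-\rho)\Big]\Big\}.
\end{equation}
Applied to the pairs $(\sigma,\rho_0)$ and $(\rho_0,\rho)$, this identity shows that $\E_0\Lambda_\sigma=1$ and that
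$$
\E_0\Lambda_\rho^{-1}=\E_0e^{n\mu_n[(\rho-\rho_0)^2/\rho]}\le e^{2n\delta^2/r_0},\qquad\rho\in V_\delta .
$$
Let $I:=\int\Lambda_\rho\,d\Pi_n(\rho)$. By the Cauchy-Schwarz inequality, $\Pi_n(V_\delta)^2\le I\int_{V_\delta}\Lambda_\rho^{-1}d\Pi_n(\rho)$, so that $\E_0I^{-1}\le e^{2n\delta^2/r_0}/\Pi_n(V_\delta)$. Finally, since $x\le x^{1/3}$ on $[0,1]$,
$$
\Pi_n^*(A)\le\Big(\Lambda_\sigma\cdot I^{-1}\cdot\int_A\frac{\Lambda_\rho}{\Lambda_\sigma}\,d\Pi_n(\rho)\Big)^{1/3}.
$$
Take expectations, apply H\"older's inequality to the three factors, and use Tonelli's theorem and \eqref{Eq:Id} on the last one.
\end{proof}

\begin{remark}[Empirical distance]
The same proof allows $A$ to depend on $Z$, with $1_A(\rho)$ placed inside the expectation. Take $\sigma=\rho_0$ and $A=\{\rho\in\Rcal_n:\mu_n(|\rho-\rho_0|)>\nu_Z(|\rho-\rho_0|)+M\eps\}$. Then \eqref{Eq:Conc} gives $\E_0\Pi_n^*(A)\le e^{(C_0-K_2M^2)m/3}$. So the rate also holds in the empirical distance $\mu_n(|\rho-\rho_0|)$, as in \cite{DG26}.
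\end{remark}

\subsection{A common argument for both priors}

Let $p\in\{1,2\}$ and $\alpha>d/p$. The Gaussian case has $p=2$ and the Laplace case has $p=1$. Set
$$
s:=\frac\alpha d,\qquad a:=s-\frac1p>0,\qquad m:=n^{\frac d{2\alpha+d}},\qquad\eps:=m^{-s},\qquad\xi_\ell(f):=\ell^{a+1/2}f_\ell .
$$
Then $\eps=n^{-\alpha/(2\alpha+d)}$, $m=n\eps^2$ and $\|f\|_{B^\alpha_p}^p=\sum_\ell|\xi_\ell(f)|^p$. In both theorems, $\Pi_n$ is the law of $\eta\circ W_n$ with $W_n:=m^{-1/p}W$.

\begin{lemma}\label{Lem:Prior}
Let $W$ be a Borel random element of $C^1$, and suppose that $B^\alpha_p\subset C^1$. Let $\zeta_1,\zeta_2,\dots$ be independent with density proportional to $e^{-\kappa|t|^p}$, for some $\kappa>0$. Assume that there are $c,C>0$ such that
\begin{align}
P\big((\xi_\ell(W-h))_{\ell\le k}\in\Kcal\big)&\ge e^{-C\|h\|_{B^\alpha_p}^p}\,P\big((\zeta_\ell)_{\ell\le k}\in\Kcal\big),\label{Eq:P1}\\
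P(\|W\|_{C^1}>t)&\le Ce^{-ct^p},\label{Eq:P2}
\end{align}
for all $h\in B^\alpha_p$, $k\in\N$, $t>0$ and closed convex symmetric $\Kcal\subseteq\R^k$. Then, for every link $\eta$ and every $w_0\in B^\alpha_p$, the hypotheses of Theorem \ref{Theo:Gen} on $\rho_0$ and $\Pi_n$ hold for $\rho_0=\eta\circ w_0$ and the law of $\eta\circ W_n$.
\end{lemma}

\begin{proof}
\emph{Small balls.} Let $b(x):=\gamma\min(x^{2a},x^{a/2})$ with $\gamma>0$. If $|\xi_\ell(f)|\le b(\ell/m)$ for all $\ell$, then by \eqref{Eq:WavC},
$$
\|m^{-1/p}f\|_\infty\lesssim\gamma\eps\sum_{j\ge0}\ \max_{2^j\le\ell<2^{j+1}}\min\big\{(\ell/m)^a,(m/\ell)^{a/2}\big\}\lesssim\gamma\eps,
$$
because the terms decay geometrically on both sides of $2^j=m$. Fix $\gamma$ so small that the bound is at most $\eps$.

The function $F(x):=-\ln P(|\zeta_1|\le b(x))$ is decreasing. It is $O(\ln(1/x))$ at zero and decays faster than any power at infinity. Hence $\sum_\ell F(\ell/m)\le m\int_0^\infty F\lesssim m$. Apply \eqref{Eq:P1} with $h=m^{1/p}u$ to the boxes $\prod_{\ell\le k}[-b(\ell/m),b(\ell/m)]$, and let $k\to\infty$. For some constant $C'$, this gives
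\begin{equation}\label{Eq:Ball}
P(\|W_n-u\|_\infty\le\eps)\ge\exp\big\{-C'(1+\|u\|_{B^\alpha_p}^p)m\big\},\qquad u\in B^\alpha_p .
\end{equation}

\emph{Sieve.} Let $\theta_\ell:=\min\{1,(m/\ell)^{ps}\}$. Since $ps>1$, we have $\sum_\ell\theta_\ell\lesssim m$. For $R>0$, define
$$
\Ucal_n:=\Big\{w\in C^1:\ \sum_\ell\theta_\ell|\xi_\ell(w)|^p\le R,\quad\|w\|_{C^1}\le R\Big\}.
$$
For $\theta\in[0,1]$ we have $\E e^{\kappa\theta|\zeta_1|^p/2}=(1-\theta/2)^{-1/p}\le e^\theta$. By \eqref{Eq:P1} with $h=0$ and $k\to\infty$, \eqref{Eq:P2} and Markov's inequality,
$$
P(W_n\notin\Ucal_n)\le P\Big(\sum_\ell\theta_\ell|\zeta_\ell|^p>Rm\Big)+Ce^{-cR^pm}\le e^{\sum_\ell\theta_\ell-\kappa Rm/2}+Ce^{-cR^pm}.
$$
Given $L_2$, fix $R$ so large that this is at most $e^{-L_2m}$ for all $n$.

\emph{Covering.} For $w\in\Ucal_n$, the truncation $u:=\sum_{\ell\le m}w_\ell\psi_\ell$ lies in the ball $\mathcal B:=\{u:\|u\|^p_{B^\alpha_p}\le R\}$. By \eqref{Eq:WavL1},
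$$
\|w-u\|_{L^1}^p\lesssim\sum_{\ell>m}\ell^{-ps}|\xi_\ell(w)|^p=\eps^p\sum_{\ell>m}\theta_\ell|\xi_\ell(w)|^p\le R\eps^p .
$$
Points of $\mathcal B$ that are more than $2\eps$ apart in supremum norm have disjoint $\eps$-balls. By \eqref{Eq:Ball}, a family of such points has at most $e^{C'(1+R)m}$ members, and a maximal family is a $2\eps$-net of $\mathcal B$. Thus $\Ucal_n$ is a union of at most $e^{C'(1+R)m}$ sets of $L^1$-diameter $\lesssim\eps$.

\emph{Link.} The function $\rho_0=\eta\circ w_0$ is strictly positive and lies in $C^1$. Since $\eta$ is Lipschitz on bounded intervals, \eqref{Eq:Ball} with $u=w_0$ gives \eqref{Eq:Mass}. On $\Ucal_n$, the map $w\mapsto\eta\circ w$ is $L^1$-Lipschitz and has $C^1$-bounded image, with constants depending only on $R$ and $\eta$. So \eqref{Eq:Sieve} holds, for $L_3$ large, when $\Rcal_n$ is the $C^1$-closure of this image.
\end{proof}

By Theorem \ref{Theo:Gen}, it remains only to check the hypotheses of Lemma \ref{Lem:Prior}.

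\subsection{Proof of Theorem \ref{Theo:GP}}

Here $p=2$ and $B^\alpha_2=\Hcal\subset C^1$. Fernique's theorem is \eqref{Eq:P2}. Choose $v>0$ with $\|\cdot\|_{H^\alpha}^2\le v\|\cdot\|_\Hcal^2$. For $y\in\R^k$,
$$
\operatorname{Var}\sum_{\ell\le k}y_\ell\xi_\ell(W)=\sup_{\|h\|_\Hcal\le1}\Big(\sum_{\ell\le k}y_\ell\xi_\ell(h)\Big)^2\le v|y|^2 .
$$
Anderson's inequality gives \eqref{Eq:P1} for $h=0$, with $\zeta_\ell\sim N(0,v)$. The case of general $h$ follows from \eqref{Eq:Shift} and $\|h\|_\Hcal\lesssim\|h\|_{H^\alpha}$. \qed

\subsection{Proof of Theorem \ref{Theo:Lapl}}

Here $p=1$, $\kappa=1/2$ and $\xi_\ell(W)=\zeta_\ell$. Applying $e^{-|x+y|/2}\ge e^{-|y|/2}e^{-|x|/2}$ to each factor of the joint density gives \eqref{Eq:P1}. Since $\alpha>1+d$, the number $\tau:=(a-1/d)/2$ is positive, and \eqref{Eq:WavC} gives $\|f\|_{C^1}\lesssim\sup_\ell\ell^{-\tau}|\xi_\ell(f)|$. In particular $B^\alpha_1\subset C^1$. For $t\ge1$,
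$$
P\Big(\sup_\ell\ell^{-\tau}|\zeta_\ell|>t\Big)\le\sum_\ell e^{-t\ell^\tau/2}\le e^{-t/4}\sum_\ell e^{-\ell^\tau/4}.
$$
Hence $W\in C^1$ almost surely, and \eqref{Eq:P2} holds. \qed

\section{Two counterexamples}\label{App:Counter}

Throughout this appendix $d=D=1$ and $Z(x):=2\operatorname{dist}(x+U,\mathbb Z)$, with $U$ uniform on $[0,1]$. This field is stationary, and both $\nu_Z$ and every $\mu_n$ equal Lebesgue measure on $[0,1]$. So Condition \ref{Cond:Z} holds.

\begin{proof}[Proof of Proposition \ref{Prop:End}]
We build a prior under which a shift of size $\eps$, made near $w_0$, gains much more in prior density than it loses in likelihood.

\emph{Construction.} For $j\ge0$, let
$$
e_j:=2^{-j/2}\sum_{2^j\le\ell<2^{j+1}}\ell^{-\alpha}\psi_\ell,\qquad\phi_j(f):=2^{-j/2}\sum_{2^j\le\ell<2^{j+1}}\ell^{\alpha}f_\ell .
$$
The $e_j$ are orthonormal in $H^\alpha$, and $\phi_j=\langle\cdot,e_j\rangle_{H^\alpha}$ on that space. By \eqref{Eq:WavC}, $\|e_j\|_\infty\lesssim2^{-j\alpha}$ and $|\phi_j(f)|\lesssim2^{j\alpha}\|f\|_{L^1}$. The function $w_0:=\sum_je_j$ has coefficients $O(\ell^{-\alpha-1/2})$, so it lies in $C^\alpha$. It satisfies $\phi_j(w_0)=1$ for all $j$. Define
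$$
G_k:=\phi_{k^2}+k^{-1/2}\sum_{i=1}^k\phi_{k^2-i},\qquad\|f\|_\Hcal^2:=\|f\|_{H^\alpha}^2+\sum_{k\ge2}G_k(f)^2 .
$$
The index sets $\{k^2-k,\dots,k^2\}$ are disjoint, so $\|f\|_{H^\alpha}^2\le\|f\|_\Hcal^2\le3\|f\|_{H^\alpha}^2$.

For $3/2<\alpha'<\alpha-1/2$, the embedding of $\Hcal$ in $H^{\alpha'}$ is Hilbert-Schmidt, and $H^{\alpha'}$ embeds in $C^1$ by \eqref{Eq:WavC}. The series with independent standard normal coefficients in an orthonormal basis of $\Hcal$ therefore converges in $C^1$. Its sum $W$ has RKHS $\Hcal$ and satisfies Condition \ref{Cond:GP}.

Take $n=n_k:=\lceil2^{(2\alpha+1)k^2}\rceil$, so that $\eps\simeq2^{-\alpha k^2}$, and let $h:=e_{k^2}$. Then $\langle\cdot,h\rangle_\Hcal$ is the restriction of $T:=\phi_{k^2}+G_k$, and
$$
\|h\|_\infty\lesssim\eps,\qquad\|h\|_\Hcal^2=2,\qquad T(w_0)=2+\sqrt k,\qquad|T(f)|\lesssim\eps^{-1}\|f\|_{L^1}.
$$
Fix $M$; the constants below may depend on $M$ but not on $k$. We regard $\Pi_n$ and $\Pi_n^*$ as laws of $w=\ln\rho$. Split $\{w:\|e^w-\rho_0\|_{L^1}\le M\eps\}$ into the part $A'$ where $\|w-w_0\|_\infty\le1$ and the rest $A''$. We show that both parts have vanishing expected posterior mass.

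\emph{The set $A'$.} For $w\in A'$ we have $\|w-w_0\|_{L^1}\lesssim\eps$, hence $T(w)\ge\sqrt k-C$. With $\sigma:=\rho_0e^{-h}$, we also have
$$
\Lambda_{e^{w-h}}=\Lambda_{e^w}\Lambda_\sigma\exp\Big\{-n\int_0^1(e^w-\rho_0)(e^{-h}-1)\Big\}\ge\Lambda_{e^w}\Lambda_\sigma e^{-Cm}.
$$
Formula \eqref{Eq:CM}, applied to $W$ with the shift $\sqrt m\,h$, now gives
$$
I=\int\Lambda_{e^{w-h}}\,e^{mT(w)-m}\,d\Pi_n(w)\ge\Lambda_\sigma\,e^{(\sqrt k-2C-1)m}\int_{A'}\Lambda_{e^w}\,d\Pi_n(w).
$$
So $\Pi_n^*(A')\le\Lambda_\sigma^{-1}e^{(2C+1-\sqrt k)m}$. By \eqref{Eq:Id}, $\ln\E_0\Lambda_\sigma^{-1}=n\int_0^1(\sigma-\rho_0)^2/\sigma\lesssim m$. Hence $\E_0\Pi_n^*(A')\to0$.

\emph{The set $A''$.} For $w\in A''$ we have $|w-w_0|\ge1/2$ on an interval of length $1/(2\|w-w_0\|_{C^1})$. On that interval $|e^w-\rho_0|\ge r_0(1-e^{-1/2})$. This forces $\|w\|_{C^1}\gtrsim1/\eps$ for large $k$. Fernique's theorem then gives $\Pi_n(A'')\lesssim e^{-cm/\eps^2}=e^{-cn}$ for some $c>0$.

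Fix $\delta\in(0,r_0/2]$ with $2\delta^2/r_0\le c/2$. Apply \eqref{Eq:Ball} to a fixed, sufficiently long partial sum $u$ of the uniformly convergent series $\sum_je_j$. This gives $\Pi_n(V_\delta)\ge e^{-C_\delta m}$ for large $k$. Lemma \ref{Lem:Key} with $\sigma=\rho_0$ yields $(\E_0\Pi_n^*(A''))^3\lesssim e^{C_\delta m-cn/2}$, which tends to zero because $m=o(n)$.
\end{proof}

\begin{remark}[Positivity in Theorem \ref{Theo:Gen}]\label{Rem:Pos}
Let $\rho_0,\chi:[0,1]\to[0,1]$ be smooth, non-zero functions with disjoint supports. Let $\Pi_n$ give mass $1/2$ to each of $\rho_1:=\rho_0+\eps\chi$ and $\rho_2:=(1+\eps^{3/4})\rho_0$, where $\eps\to0$ and $n\eps^2\to\infty$. Then \eqref{Eq:Mass} and \eqref{Eq:Sieve} hold. Almost surely $\chi(Z(X_k))=0$ for all $k$, so $\Lambda_{\rho_1}=e^{-n\eps\int\chi}$. The generating function of $K^{(n)}$ gives $\E_0\Lambda_{\rho_2}^{-1}\le e^{n\eps^{3/2}}$. Hence $\E_0\Pi_n^*(\{\rho_1\})\le\E_0[\Lambda_{\rho_1}/\Lambda_{\rho_2}]\to0$. The posterior thus concentrates on $\rho_2$, whose distance from $\rho_0$ is of order $\eps^{3/4}\gg\eps$.
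\end{remark}

\end{document}
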